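# How Much Data Does a Preconditioner Cost a Deep Neural Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioning the first layer of a network with a power $\Sigma^p$ of the input covariance steers it toward high- or low-variance features. We determine the effect of this choice on generalization for ReLU networks of any fixed depth on Gaussian inputs. Let $\pi_j$ be the share of the $j$-th principal component in the trace of the preconditioned covariance. With $N$ samples, a wide network that minimizes the weight-decay objective performs like the Bayes predictor that sees exactly the components with $N\pi_j\gtrsim1$. When the shares are not concentrated on very few components, the upper and lower bounds match up to constants, even for $N$ polynomially larger than the dimension $d$.

We then show that $p$ need not be matched to the task. On every multi-index teacher, one label-free *harmonic* preconditioner matches every power $p$, used with any architecture and any training time, from $O(\log d)$ times as many samples. For networks trained with weight decay this factor is optimal. On some teachers the harmonic preconditioner needs $O(\log d)$ samples while every power needs $\Omega(d)$.

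## 1 Introduction

A preconditioner changes which solution a network finds. For linear regression the effect on test error is well understood (Amari et al., 2021). For networks that learn features, the evidence points both ways. Whitening removes information from the training set (Wadia et al., 2021), yet it can repair feature learning on anisotropic inputs (Zhang et al., 2025).

Yoshida and Nitanda (2025) propose a common explanation. A first-layer preconditioner $P$ acts through the Gram matrix $X^\top PX$, the choice $P=\Sigma^p$ tilts this matrix toward one end of the spectrum, and generalization improves when the tilt agrees with the teacher. They prove the tilt for one neuron trained on the population loss and support the rest with experiments. They leave open the extension to general architectures, finite samples and generalization guarantees, and the choice of a preconditioner when the teacher is unknown.

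We address both problems. The mechanism is a competition between two ways of fitting the labels. Using component $j$ costs squared norm about $1/\pi_j$, and memorizing the sample costs about $N$. Weight decay selects the cheaper one, at every fixed depth.

**Our contributions are the following.**

- We prove that the sample complexity of component $j$ is $\Theta(1/\pi_j)$ for deep ReLU networks with spread shares, whatever the link function (Sec. 2.1). The suppression of components with small share persists at the bottom of every basin of the objective, under arbitrary later layers (Sec. 2.2).
- We prove that no architecture, at any training time, learns a multi-index teacher beyond its $O(N)$ components of largest share (Sec. 2.3).
- We construct one preconditioner that competes with all powers at once, and show that the optimal overhead is $\Theta(\log d)$ (Sec. 2.4).

## 2 Theoretical Analysis

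**Setup.** Inputs are $x=U\Lambda^{1/2}\beta$ with $\beta\sim\mathcal N(0,I_d)$. The covariance $\Sigma=U\Lambda U^\top$ is known and has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Labels lie in $[-1,1]$, and we observe $N$ independent pairs $(x_i,y_i)$. Write
$$\mathcal R(f)=\mathbb E(f(x)-y)^2,\qquad \mathcal R_S=\mathbb E\operatorname{Var}(y\mid\beta_S)\quad(S\subseteq[d]).$$
Thus $\mathcal R_S$ is the best risk attainable from the components in $S$.

A *$k$-index teacher* satisfies $\mathbb E[y\mid x]=h(A^\top\beta)$, where $A\in\mathbb R^{d\times k}$ has orthonormal columns and $h:\mathbb R^k\to[-1,1]$ is 1-Lipschitz. The orientation of $A$ and the label noise are otherwise arbitrary.

We describe a preconditioner by its *shares* $\pi_j>0$, which sum to one:
$$P=U\operatorname{diag}(\pi_j/\lambda_j)U^\top,\qquad x^\top Px'=\sum_j\pi_j\beta_j\beta'_j .$$
Up to normalization, $\Sigma^p$ has shares $\pi_j=\lambda_j^{p+1}/\sum_l\lambda_l^{p+1}$. Every positive definite $P$ with $\operatorname{tr}(P\Sigma)=1$ satisfies the second identity after a rotation of $\beta$, so Theorems 2.1–2.3 also cover such $P$. Let $\pi_{(m)}$ be the $m$-th largest share, and put
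$$\Pi=\operatorname{diag}(\pi),\qquad S(t)=\{j:t\pi_j\ge1\},\qquad \tau_m=\sum_j\min(\pi_j,\pi_{(m)}).$$
The number $\tau_m\le1$ is at least the total share outside the top $m$ components.

The first layer is trained by $W\leftarrow W-\eta(P\nabla_W\widehat{\mathcal R}+\gamma W)$, where $\widehat{\mathcal R}$ is the empirical risk and the weight decay $\gamma>0$ is decoupled. The substitution $W=P^{1/2}UV$ turns this into ordinary gradient descent with weight decay on the input $\Pi^{1/2}\beta$. We append a bias coordinate, $\bar x=(\Pi^{1/2}\beta,1)$, and write $\sigma$ for the ReLU.

### 2.1 The Sample Complexity of a Feature

Consider networks of depth $L\ge2$ whose hidden widths are at least $N+1$ and whose output is clipped to $[-1,1]$:
$$f_\theta(x)=\operatorname{clip}\big(V_L\,\sigma(\cdots\sigma(V_1\bar x))\big),\qquad J(\theta)=\widehat{\mathcal R}(f_\theta)+\frac\gamma2\sum_{l=1}^L\|V_l\|_F^2. \tag{1}$$
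A *trained network* $\hat f$ is any global minimizer of $J$.

**Theorem 2.1.** *Fix integers $L\ge2$ and $k,K\ge1$, and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on these, such that the following holds for all $d$, $\Sigma$ and $P$.*

*(a) Let $N\ge C$. For a value of $\gamma$ that depends only on $(N,L,\varepsilon)$, and for every $k$-index teacher,*
$$\mathbb E\,\mathcal R(\hat f)\le\mathcal R_{S(cN)}+\varepsilon .$$

*(b) Let $C\le m\le d$ and $N\le m^K$. With probability at least $1-1/m$ over the inputs, for all labels and all $\gamma>0$, every trained network satisfies*
$$\sum_j\frac{(\partial_{\beta_j}\hat f)^2}{\pi_j}\le\frac{CN}{\tau_m}\ \text{ almost everywhere},\qquad \mathcal R(\hat f)\ge\mathcal R_{S(CN/\tau_m)}-\varepsilon. \tag{2}$$

The proof is in Appendix C, and its main ingredient is in Appendix B. Part (b) holds for every conditional law of the labels.

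**Implication 1.** Call the shares *spread* if $\tau_m$ is bounded below for some $m$ allowed in (b). In that case both bounds describe the same set of components, up to a constant factor in $N$. In particular, a nonconstant teacher $h(\beta_j)$ has sample complexity
$$\Theta\!\left(\frac1{\pi_j}\right)=\Theta\!\left(\frac{\operatorname{tr}\Sigma^{p+1}}{\lambda_j^{p+1}}\right). \tag{3}$$
The depth and the link function affect only the constant. Unlike in linear models, the threshold does not saturate at $d$. Least squares has a unique solution once $N\ge d$, so $P$ stops mattering. A wide network can still memorize, and it keeps ignoring the feature for every value of $\gamma$.

### 2.2 General Architectures and Local Minima

Now let the model begin with a block $H(x)=\sum_{a=1}^nc_a\sigma(v_a^\top\bar x)\in\mathbb R^q$ of width $n\ge2Nq$, followed by anything. The objective is
$$\Phi\big(H(x_1),\dots,H(x_N),\theta'\big)+\frac\gamma2\sum_a\big(\|v_a\|^2+\|c_a\|^2\big).$$
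The arbitrary function $\Phi$ contains the later layers $\theta'$, the loss, the labels and any other penalty. Call a point *settled* if no continuous path along which the objective is nonincreasing leads from it to a lower value. Global minimizers and strict local minimizers are settled.

**Theorem 2.2.** *Let $C\le m\le d$ and $N\le m^K$, where $C$ depends only on $K$. With probability at least $1-2/m$, for all $\Phi$ and $\gamma>0$, every settled point satisfies, for all $a$, all $j$ and almost all $x$,*
$$v_{aj}^2\le C\log d\,\frac{N\pi_j}{\tau_m}\,\|v_a\|^2,\qquad \|\partial_{\beta_j}H(x)\|\le C\sqrt{q\log d}\;\frac{N\pi_j}{\tau_m}\,\max_i\|H(x_i)\| .$$

The proof is in Appendix D.

**Implication 2.** Below the threshold (3), up to a logarithm, no first-layer neuron aligns with component $j$. This holds even if the label is a function of that component alone.

### 2.3 A Limit Valid at Every Training Time

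A *$P$-learner* is a randomized algorithm with the following property: given the training set, the law of its prediction at $x$ depends on $x$ only through $(x_i^\top Px)_{i\le N}$ and $x^\top Px$.

This is the Gram-matrix property studied by Wadia et al. (2021) and Yoshida and Nitanda (2025), with $x^\top Px$ included to account for random initialization. It holds for any network whose fully connected first layer is initialized $P$-isotropically and trained with the fixed preconditioner $P$ (Appendix E). The later layers, loss, batch sizes, step sizes and number of steps are arbitrary.

**Theorem 2.3.** *Let $S$ index $r$ largest shares, with ties broken arbitrarily. For every $k$-index teacher, every $P$-learner with $N$ samples has expected risk at least*
$$\mathcal R_S-C_0k\sqrt{N/r},$$
*where $C_0$ is an absolute constant.*

The proof is in Appendix E.

### 2.4 One Preconditioner for All Powers

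Theorem 2.3 says that the component of rank $j$ always costs $\Omega(j)$ samples. Theorem 2.1 says that it can be had for $O(1/\pi_j)$. Every power orders the components from one end of the spectrum or the other. This suggests the *harmonic preconditioner* $P_{\rm har}$, with shares
$$\pi_j^{\rm har}=\frac1{2\ell_d}\left(\frac1j+\frac1{d+1-j}\right),\qquad \ell_d=\sum_{l=1}^d\frac1l .$$
It depends on $\Sigma$ alone.

**Theorem 2.4.** *Fix $L\ge2$, $k\ge1$ and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on these, such that the following holds. In the upper bounds, $\gamma$ is chosen as in Theorem 2.1(a).*

*(a) Take any $\Sigma$, any $k$-index teacher, any $p\in\mathbb R$, and any $\Sigma^p$-learner that attains expected risk $R$ from $N$ samples. The network (1), trained with $P_{\rm har}$ on $N'\ge CN\log(ed)$ samples, has expected risk at most $R+\varepsilon$. The same holds with $\Sigma^p$ replaced by any preconditioner whose shares are monotone in $j$.*

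*(b) Let $\lambda_j=e^{-j}$ and $d\ge C$. For every positive definite $P$ there are $n,j\in[d]$ and $p\in(-1,0]$ such that, for the teacher $y=\sin\beta_j$:*

- *with $\Sigma^p$ and $N\ge Cn$, the trained network has expected risk at most $\varepsilon$;*
- *with $P$ and $N\le cn\log d$, with probability at least $1-d^{-1/2}$, every trained network, for every $\gamma$, has risk at least $\operatorname{Var}(y)-\varepsilon$.*

The proof is in Appendix F. Neither part assumes spread shares.

**Implication 3.** The competitor in (a) may choose its power, architecture and stopping time with full knowledge of the teacher. This knowledge is worth at most a factor $O(\log d)$ in data. By (b), no fixed preconditioner for the network (1) achieves a smaller order, even against the powers between whitening and gradient descent.

## 3 Consequences for Generalization

### 3.1 On Robustness to Noise

The synthetic experiments of Yoshida and Nitanda (2025) use two spectra. In Case `High`, $\Lambda=\operatorname{diag}(\lambda,\lambda^{-1},\dots,\lambda^{-1})$ and the signal is $\beta_1$. In Case `Low`, $\Lambda=\operatorname{diag}(\lambda,\dots,\lambda,\lambda^{-1})$ and the signal is $\beta_d$.

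In both cases $\tau_{d-1}\ge1/2$ whenever the signal has share at most $1/2$. For bounded labels and large $d$, Theorem 2.1 therefore gives the sample complexities
$$\Theta\big(1+d\lambda^{-2(p+1)}\big)\ \text{ in Case High},\qquad \Theta\big(1+d\lambda^{2(p+1)}\big)\ \text{ in Case Low},$$
as long as these are at most polynomial in $d$. This quantifies the reversal in $p$ seen in those experiments. The upper bounds allow arbitrary bounded noise, and the lower bounds hold even without noise.

**Relation to prior work.** Mousavi-Hosseini et al. (2024) prove an upper bound for two-layer networks trained by mean-field Langevin dynamics. For a teacher on one component, it becomes $\tilde O(1/\pi_j)$ after preconditioning. To our knowledge, no matching lower bound for $N\gg d$ was known at any depth.

Ghorbani et al. (2020) study inputs with $d_0=d^{\Omega(1)}$ signal directions of variance $r^2$ and unit variance elsewhere. They show that kernels need about $d_{\rm eff}^{\,\ell}$ samples for degree $\ell$, where $d_{\rm eff}=\max(d_0,d/r^2)$. They observe that networks also degrade as $r$ decreases, and leave this for further study. In the Gaussian version of their model, with a bounded number of indices, Theorem 2.1 shows that the network (1) needs $\Theta(d_{\rm eff})$ samples.

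### 3.2 On Out-of-Distribution Generalization

The gradient bound in (2) holds on the whole input space. Changing $\beta_j$ by $\Delta$ at test time moves the prediction by at most $|\Delta|\sqrt{CN\pi_j/\tau_m}$. Under any test distribution, a component far below the threshold (3) can therefore neither help nor mislead the trained network, unless the shift is very large.

### 3.3 On Choosing a Preconditioner for Unknown Tasks

Yoshida and Nitanda (2025) recommend whitening, $p=-1$, when the future task is unknown. Whitening is minimax up to constants. It learns every teacher from $O(d)$ samples, and Theorem 2.3 with $r=d-1$ shows that every preconditioner needs $\Omega(d)$ on some component. However, whitening pays $\Omega(d)$ on *every* component.

The harmonic preconditioner can also beat all powers at once. The teacher $y=\sin\beta_1\sin\beta_d$ uses the signals of both Case `High` and Case `Low`. By Theorem 2.3, every $\Sigma^p$-learner has expected risk at least $\mathbb Ey^2-O(\sqrt{N/d})$. By Theorem 2.1(a), $P_{\rm har}$ reaches risk $\varepsilon$ from $O(\log d)$ samples. Cross-validating $p$ cannot close this gap.

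Finally, let $\lambda_j=j^{-a}$ and fix $s=a(p+1)$. Apply Theorem 2.1 with $m=\lceil\sqrt d\rceil$ if $s\le1$, and with $m$ an arbitrarily small power of $j$ if $s>1$. This gives the cost of component $j$:

| Exponent | Samples |
|---|---|
| $s<1$ | $\Theta(d^{1-s}j^s)$ |
| $s=1$ | $\Theta(j\log d)$ |
| $s>1$ | between $j^{s-o(1)}$ and $O(j^s)$ |

The single power $p=1/a-1$ is thus within a factor $O(\log d)$ of every $p\ge-1$ on every component.

## 4 Limitation and Future Work

Theorem 2.3 concerns training trajectories. The other results concern minimizers or settled points, and we make no claim about the time needed to reach them. The optimality of $\log d$ is proved for the networks (1), not for all $P$-learners.

We assume Gaussian inputs with known covariance, and the risk bounds are for the squared loss. The constants are not optimized and grow at least exponentially in $L$ and $k$. When very few components carry almost all the share, the two parts of Theorem 2.1 differ by the factor $1/\tau_m$. We have not tested the harmonic preconditioner experimentally.

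## 5 Conclusion

A preconditioner divides a fixed budget among the principal components, and a deep network trained with weight decay learns those whose share exceeds about $1/N$. Dividing the budget harmonically from both ends of the spectrum replaces the choice of $p$ at an optimal logarithmic cost in data.

## A Related Work

**Preconditioning and feature learning.** Mousavi-Hosseini et al. (2023) and Zhang et al. (2025) show benefits of covariance preconditioning for particular training procedures on two-layer networks. Theorem 2.1 instead treats all preconditioners and all fixed depths, with bounds in both directions. The harmonic shares rest on the inequality $\pi_{(j)}\le1/j$, which also underlies universal codes for the integers (Elias, 1975).

**Norm bounds and memorization.** Theorem 2.1(a) is an application of Golowich et al. (2018). The strategy of deriving a sample lower bound from a cheap interpolant is used by Parkinson et al. (2024); see also Ardeshir et al. (2023). A sharp threshold requires an interpolant of optimal weight. Bubeck et al. (2020) memorize well-dispersed data approximately with weight $\tilde O(\sqrt N)$, by moving a random neuron in a label-dependent direction. Appendix B builds on their idea. A product of odd gates gives exact interpolation of anisotropic data without logarithmic factors, which Theorem 2.4(b) needs. The use of the Radon transform follows Ongie et al. (2020).

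**Landscapes and symmetry.** The convexity and path arguments in Appendix D are of the kind used by Bach (2017), Haeffele and Vidal (2017) and Venturi et al. (2019). Lower bounds from rotation invariance or from the span of the sample appear in Ng (2004), Warmuth and Vishwanathan (2005), Li et al. (2021) and Abbe and Boix-Adserà (2022). Theorem 2.3 treats a fixed teacher and an input law that is not invariant. It uses infinitesimal rotations, as Wahl (2022) does for principal component analysis.

## B The Cost of Memorization

The *weight* of a two-layer network $\sum_ac_a\sigma(v_a^\top\bar x)$ is $\sum_a|c_a|\,\|v_a\|$. We write $\beta^{(i)}$ for the standardized $i$-th input.

**Lemma B.1.** *For every integer $K\ge1$ there is $C_K$ with the following property. If $C_K\le m\le d$ and $N\le m^K$, then with probability at least $1-1/m$, every $y\in[-1,1]^N$ is interpolated by a two-layer network with at most $N+1$ units and weight at most*
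$$M:=C_K\sqrt{N/\tau_m}.$$

*Proof.* Constants may depend on $K$. Put
$$D=\tau_m^{-1}\operatorname{diag}\big(\min(\pi_j,\pi_{(m)})\big),\qquad z_i=D^{1/2}\beta^{(i)},\qquad s^2=\operatorname{tr}D^2 .$$
The $m$ largest entries of $D$ are equal, so
$$\operatorname{tr}D=1,\qquad s^2\le\|D\|\le1/m,\qquad \|D\|^2\le s^2/m. \tag{4}$$
The vector $z_i$ is the image of $\Pi^{1/2}\beta^{(i)}$ under a fixed matrix of norm at most $\tau_m^{-1/2}$. It therefore suffices to interpolate on the $z_i$ with weight $C\sqrt N$.

Let $\mathcal K\subset\mathbb R^N$ be the convex hull of the vectors $\pm(\sigma(w^\top z_i+b))_{i\le N}$ with $\|w\|^2+b^2\le1$. It is compact. By Carathéodory's theorem, it suffices to show
$$[-1,1]^N\subseteq C\sqrt N\,\mathcal K. \tag{5}$$
We distinguish two cases, using a small absolute constant $c_0$.

**Case 1: $Ns^2\le c_0$.** Let $I=\{l:D_{ll}\le2c_0/N\}$. Then $\sum_{l\notin I}D_{ll}\le Ns^2/(2c_0)\le1/2$. The Gram matrix of the $z_i$ dominates $\sum_{l\in I}D_{ll}b_lb_l^\top$, where the $b_l=(\beta_l^{(i)})_{i\le N}$ are independent standard Gaussian vectors. The mean of this sum is at least $\frac12I_N$.

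Put $\Delta=\min(2c_0/N,1/m)$, which bounds both $\max_ID_{ll}$ and $\sum_ID_{ll}^2$. Apply Bernstein's inequality on a $1/4$-net of the sphere. With probability at least $1-2\cdot9^Ne^{-t}$, the sum is within $C(\sqrt{\Delta t}+\Delta t)$ of its mean in operator norm.

Take $t=3N+\log(2m)$, so that $\Delta t\le6c_0+\log(2m)/m$. For $c_0$ small and $m$ large, the Gram matrix is at least $\frac14I_N$. Every $y\in[-1,1]^N$ then has a linear interpolant of norm at most $2\sqrt N$. A linear function is a difference of two ReLUs, so (5) follows.

**Case 2: $Ns^2>c_0$.** Here $N>c_0m$ by (4). Put $\nu=4K$ and $\mu=m^{-1/4}$, so that $N\mu^\nu\le1$. Define
$$R_{ij}=z_i^\top Dz_j/s^2,\qquad \Gamma_{ij}=z_i^\top z_j/s .$$
With probability at least $1-1/m$, for all $j$ and all $i\ne j$,
$$\|z_j\|^2,\;R_{jj}\in[\tfrac12,2],\qquad |R_{ij}|\le\mu,\qquad \sum_{l\ne j}\Gamma_{lj}^2\le4N. \tag{6}$$
Indeed, by (4) and Bernstein's inequality, each of the conditions on $\|z_j\|^2$, $R_{jj}$ and $R_{ij}$ fails with probability at most $2e^{-c\sqrt m}$. Given $z_j$, the last sum has the law of $R_{jj}\chi^2_{N-1}$, and $\Pr(\chi^2_{N-1}>2N)\le e^{-cN}$. A union bound over $O(m^{2K})$ events gives (6).

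Fix inputs satisfying (6) and a sign vector $y\in\{\pm1\}^N$. From now on, expectations are over independent vectors $w_1,\dots,w_\nu\sim\mathcal N(0,D)$. Put $t_{ai}=w_a^\top z_i/s$, so that $\mathbb E\,t_{ai}t_{aj}=R_{ij}$.

Fix a smooth, odd, compactly supported function $\chi$ with $\chi(t)=t$ on $[-1,1]$ and $t\chi(t)\ge0$ everywhere. For a small constant $\eta\in(0,1]$, define
$$w_0=\frac\eta{\sqrt N}\sum_iy_i\Big(\prod_{a=1}^\nu t_{ai}\Big)z_i,\qquad F(z)=\mathbb E\prod_{a=0}^\nu\chi(w_a^\top z/s).$$

*Step 1: $F$ has weight $O(1/s)$.* The function $\Theta(t)=\prod_{a=0}^\nu\chi(t_a)$ is smooth and compactly supported in the odd dimension $\nu+1$. The Radon inversion formula (Helgason, 1999, Ch. I) gives
$$\Theta(t)=\int_{\mathbb S^\nu}\phi_\omega(\omega^\top t)\,d\omega,$$
where $\phi_\omega$ is a constant times the $\nu$-th derivative of the Radon transform of $\Theta$ in direction $\omega$.

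The $\phi_\omega$ have a common compact support and uniformly bounded second derivatives, and $\phi_\omega(u)=\int\phi_\omega''(b)\sigma(u-b)\,db$ for all real $u$. Hence, on all of $\mathbb R^{\nu+1}$, $\Theta$ is a signed mixture of units $\sigma(\omega^\top t-b)$ with bounded total mass and bounded $b$.

We have $\mathbb E\|w_a\|^2=1$ for $a\ge1$, and
$$\mathbb E\|w_0\|^2=\frac{\eta^2}N\sum_{i,j}y_iy_jR_{ij}^\nu\,z_i^\top z_j\le2(2^\nu+N\mu^\nu)\le C .$$
Therefore $(F(z_i))_{i\le N}\in(C/s)\,\mathcal K$.

*Step 2: the other samples barely affect $F(z_j)$.* Fix $j$, and write $t_a=t_{aj}$ and $T=\prod_{a=1}^\nu t_a$. Then $w_0^\top z_j/s=\delta T+\zeta$, where
$$\delta=\frac{\eta y_j\|z_j\|^2}{s\sqrt N},\qquad \zeta=\frac\eta{\sqrt N}\sum_{i\ne j}y_i\Gamma_{ij}\prod_{a=1}^\nu t_{ai}.$$
For $i\ne j$, write $t_{ai}=\rho_it_a+t'_{ai}$ with $\rho_i=R_{ij}/R_{jj}$. Then $|\rho_i|\le2\mu$, and the family $(t'_{ai})$ is independent of $(t_1,\dots,t_\nu)$.

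For $I\subseteq[\nu]$, let $\partial_I$ be the mixed derivative in $(t_a)_{a\in I}$ with $t'$ fixed. Then
$$\partial_I\zeta=\frac\eta{\sqrt N}\sum_{i\ne j}y_i\Gamma_{ij}\rho_i^{|I|}\prod_{a\notin I}t_{ai}.$$
The second-moment matrix of these products has entries $R_{ii'}^{\nu-|I|}$. By (6), its operator norm is at most $2^\nu+N\mu^{\nu-|I|}$. Thus
$$\mathbb E(\partial_I\zeta)^2\le4\eta^2(2\mu)^{2|I|}\big(2^\nu+N\mu^{\nu-|I|}\big)\le C\eta^2\mu^{|I|}. \tag{7}$$

Let $\varphi$ be the density of $\mathcal N(0,R_{jj})$, and put $\tilde\chi(t)=\varphi(t)^{-1}\int_t^\infty\chi\varphi$. Since $\chi$ is odd and compactly supported, $\tilde\chi$ is compactly supported and bounded by $C$. Integrating by parts once in each $t_a$ gives
$$\mathbb E\Big[\chi(\zeta)\prod_{a=1}^\nu\chi(t_a)\Big]=\mathbb E\Big[\partial_{[\nu]}\big(\chi(\zeta)\big)\prod_{a=1}^\nu\tilde\chi(t_a)\Big].$$
By the chain rule, $\partial_{[\nu]}(\chi(\zeta))=\sum_{\mathcal P}\chi^{(|\mathcal P|)}(\zeta)\prod_{I\in\mathcal P}\partial_I\zeta$, where $\mathcal P$ runs over the partitions of $[\nu]$.

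Each $\partial_I\zeta$ is a Gaussian polynomial of degree at most $\nu$. By hypercontractivity, its $L^\nu$ norm is at most $C$ times its $L^2$ norm. Hölder's inequality and (7) now give
$$\Big|\mathbb E\Big[\chi(\zeta)\prod_{a=1}^\nu\chi(t_a)\Big]\Big|\le C\eta\mu^{\nu/2}\le\frac{C\eta}{\sqrt N}\le2Cs|\delta|. \tag{8}$$

*Step 3: the margin.* Since $\chi'(0)=1$ and $\chi''$ is bounded,
$$|\chi(\zeta+\delta T)-\chi(\zeta)-\delta T|\le C|\delta T|\,(|\zeta|+|\delta T|).$$
Moreover, $T$ is bounded on the support of $\prod_{a\ge1}\chi(t_a)$, we have $\mathbb E|\zeta|\le C\eta$ by (7), and $|\delta|\le2\eta/\sqrt{c_0}$. Together with (8), this gives
$$F(z_j)=\delta\Big[\big(\mathbb E\,t_1\chi(t_1)\big)^\nu+O(\eta+s)\Big].$$
The first term in the bracket is bounded below by a positive constant. Choose $\eta$ small and $m$ large, recalling that $s\le m^{-1/2}$. Then $y_jF(z_j)\ge c/(s\sqrt N)$ for all $j$.

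By Step 1, for every sign vector $y$ the set $C\sqrt N\,\mathcal K$ contains a point $u$ with $y_ju_j\ge1$ for all $j$. Its support function is therefore at least the $\ell_1$ norm, which is (5). ∎

## C Proof of Theorem 2.1

Write $\|\theta\|_\times=\prod_l\|V_l\|_F$. We use three elementary facts.

1. We have $\sum_l\|V_l\|_F^2\ge L\|\theta\|_\times^{2/L}$. Rescaling the layers gives equality without changing $f_\theta$.
2. If $g$ is a two-layer network of weight $M$ with at most $N+1$ units, then $\operatorname{clip}(g)=f_\theta$ for some $\theta$ with $\|\theta\|_\times\le2^{L/2}M$. To see this, balance each unit and carry the pair $(\sigma(g),\sigma(-g))$ through any remaining layers.
3. The function $f_\theta$ is $\|\theta\|_\times$-Lipschitz in $\Pi^{1/2}\beta$.

**Part (b).** On the event of Lemma B.1, compare a minimizer $\hat\theta$ with the interpolant, which has zero empirical risk. Facts 1 and 2 give $\|\hat\theta\|_\times\le M':=2^{L/2}M$ for every $\gamma$. Fact 3 gives the gradient bound in (2).

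Let $S=S(t)$ and $\bar f=\mathbb E[\hat f\mid\beta_S]$. Every $j\notin S$ has $\pi_j<1/t$, so $\sum_{j\notin S}(\partial_{\beta_j}\hat f)^2\le M'^2/t$. The Gaussian Poincaré inequality in the coordinates outside $S$ yields $\|\hat f-\bar f\|_{L^2}\le M'/\sqrt t$. The loss is 4-Lipschitz on $[-1,1]$, so
$$\mathcal R(\hat f)\ge\mathcal R(\bar f)-4M'/\sqrt t\ge\mathcal R_S-4M'/\sqrt t .$$
Any $t\ge16M'^2/\varepsilon^2$ gives the claim.

**Part (a).** Let $M_0=\kappa\sqrt N$, with $\kappa$ fixed below. Define $\gamma$ by $\frac{\gamma L}2M_0^{2/L}=\varepsilon/4$. Since $J(\hat\theta)\le J(0)\le1$, Fact 1 gives $\|\hat\theta\|_\times\le M_1:=(4/\varepsilon)^{L/2}M_0$.

By Theorem 1 of Golowich et al. (2018), unclipped depth-$L$ ReLU networks with $\|\theta\|_\times\le M_1$ have empirical Rademacher complexity at most
$$\frac{M_1(\sqrt{2L\log2}+1)}N\Big(\sum_i\|\bar x_i\|^2\Big)^{1/2}.$$
We have $\mathbb E\|\bar x\|^2=2$, and $u\mapsto(\operatorname{clip}(u)-y)^2$ is 4-Lipschitz. Symmetrization and contraction give
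$$\mathbb E\sup_{\|\theta\|_\times\le M_1}\big(\mathcal R(f_\theta)-\widehat{\mathcal R}(f_\theta)\big)\le8M_1(\sqrt{2L\log2}+1)\sqrt{2/N}.$$
Choose $\kappa=\kappa(L,\varepsilon)$ to make this at most $\varepsilon/4$. Comparing $\hat\theta$ with a fixed balanced $\theta$ then gives
$$\mathbb E\,\mathcal R(\hat f)\le\mathcal R(f_\theta)+\varepsilon/2\qquad\text{whenever }\|\theta\|_\times\le M_0. \tag{9}$$

It remains to construct $\theta$. Let $S=S(cN)$, and let $A_S$ be $A$ with the rows outside $S$ set to zero. Then $\mathbb E[y\mid\beta_S]=\tilde h(A_S^\top\beta)$, where $\tilde h$ is an average of translates of $h$. In particular, $\tilde h$ is 1-Lipschitz and bounded by one.

Such functions form a compact set in the uniform norm on the ball of radius $4\sqrt{k/\varepsilon}$ in $\mathbb R^k$. By universal approximation and compactness, $\tilde h$ is within $\sqrt\varepsilon/2$ on this ball of a two-layer network $g$ whose width and weight are at most $C_1=C_1(k,\varepsilon)$. The vector $A_S^\top\beta$ leaves the ball with probability at most $\varepsilon/16$. Hence $\operatorname{clip}(g(A_S^\top\beta))$ has risk at most $\mathcal R_S+\varepsilon/2$.

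Since $\|\Pi^{-1/2}A_S\|\le\sqrt{cN}$, Fact 2 realizes this function with $\|\theta\|_\times\le2^{L/2}C_1\sqrt{cN+1}$. This is at most $M_0$ when $c$ is small and $N\ge C$. Now (9) completes the proof. ∎

## D Proof of Theorem 2.2

Work on the event of Lemma B.1, intersected with the event $b:=\max_{i,j}|\beta_j^{(i)}|\le C\sqrt{\log d}$. The latter fails with probability at most $1/m$, because $N\le d^K$.

Let $\|\cdot\|_{\mathcal A}$ be the norm on $\mathbb R^{N\times q}$ whose unit ball is the convex hull of the *atoms* $(\sigma(v^\top\bar x_i))_{i\le N}\,c^\top$ with $\|v\|,\|c\|\le1$. This hull is compact, and it has nonempty interior by Lemma B.1. Let $Z$ have rows $H(x_i)$. Then
$$\Omega:=\tfrac12\sum_a(\|v_a\|^2+\|c_a\|^2)\ \ge\ \sum_a\|v_a\|\|c_a\|\ \ge\ \|Z\|_{\mathcal A}. \tag{10}$$

**At a settled point, (10) is an equality.** Multiply each pair $(v_a,c_a)$ by $\sqrt{t_a}$, with $t_a\ge0$. Both $Z$ and $\Omega$ are linear in $t$. The linear program that minimizes $\Omega$ with $Z$ fixed has a solution with at most $Nq$ nonzero entries. Moving $t$ to it along a segment keeps $Z$ fixed, does not increase $\Omega$, and frees at least $Nq$ units.

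By the same reduction, $Z$ has a balanced representation with at most $Nq$ units and penalty $\|Z\|_{\mathcal A}$. Place it in the free units with scale $\sqrt u$, scale the old units by $\sqrt{1-u}$, and let $u$ run from 0 to 1. Along the whole path $\Phi$ is constant, while $\Omega$ is nonincreasing and ends at $\|Z\|_{\mathcal A}$. A settled point therefore has $\Omega=\|Z\|_{\mathcal A}$.

**The dual certificate is small.** Choose $G$ such that $\langle G,Z\rangle=\|Z\|_{\mathcal A}$ and $\langle G,\cdot\rangle\le1$ on all atoms. For a unit vector $c$, Lemma B.1 applied to $y=\operatorname{sign}(Gc)$ gives $\|yc^\top\|_{\mathcal A}\le M$. Hence
$$\|Gc\|_1=\langle G,yc^\top\rangle\le M. \tag{11}$$

**Each neuron.** Take a nonzero unit and normalize it so that $\|v\|=\|c\|=1$. Put $\phi(w)=\sum_i(Gc)_i\,\sigma(w^\top\bar x_i)$. Then $\phi(w)\le\|w\|$ for all $w$, and equality in (10) forces $\phi(v)=1$.

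Let $v'$ be $v$ with coordinate $j$ set to zero. By (11),
$$\tfrac12v_j^2\le1-\|v'\|\le\phi(v)-\phi(v')\le Mb\sqrt{\pi_j}\,|v_j| .$$
Thus $|v_{aj}|\le2Mb\sqrt{\pi_j}\,\|v_a\|$ for every $a$, which is the first claim.

**The representation.** The previous bound gives
$$\|\partial_{\beta_j}H\|\le\sqrt{\pi_j}\sum_a\|c_a\|\,|v_{aj}|\le2Mb\,\pi_j\,\langle G,Z\rangle .$$
Let $G_i$ be the rows of $G$, and let $\xi\sim\mathcal N(0,I_q)$. By (11), $\sum_i\|G_i\|\le2\,\mathbb E\|G\xi\|_1\le2M\sqrt q$. So $\langle G,Z\rangle\le2M\sqrt q\max_i\|H(x_i)\|$, and the second claim follows. ∎

## E Proof of Theorem 2.3

**Preconditioned networks are $P$-learners.** In the coordinates $\Pi^{1/2}\beta$, the initial first-layer matrix $V^{(0)}$ is rotation invariant in law. Each update adds multiples of the training inputs and of the current weights.

Let $O$ be an orthogonal map that fixes the training inputs. By induction, replacing $V^{(0)}$ by $V^{(0)}O$ replaces every $V^{(t)}$ by $V^{(t)}O$ and leaves all other parameters unchanged. So the predictions at $z$ and $Oz$ have the same law. Any two points with equal norms and equal inner products with the training inputs are related by such an $O$.

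**Reduction to one direction.** We may assume $r\ge4N$, since otherwise the bound is trivial for $C_0\ge2$. Condition on the training set. Clip the prediction to $[-1,1]$ and average it over the learner's randomness. This does not increase the risk. The result $F(\beta)$ is a function of $(\beta^{(i)\top}\Pi\beta)_{i\le N}$ and $\beta^\top\Pi\beta$.

Let $f^*=\mathbb E[y\mid\beta]$ and $\bar f=\mathbb E[y\mid\beta_S]$. With inner products in the Gaussian space $L^2$,
$$\mathcal R(F)=\mathcal R_S+\|F-\bar f\|^2-2\langle F,f^*-\bar f\rangle. \tag{12}$$
Let $u_1,\dots,u_{k'}$, with $k'\le k$, be an orthonormal basis of the range of $A-A_S$, where $A_S$ is as in Appendix C. Let $E_u$ integrate out the Gaussian coordinate along $u$. Then $\bar f=E_{u_1}\cdots E_{u_{k'}}f^*$, and each $E_u$ preserves the Lipschitz bound.

By telescoping, it suffices to prove
$$\mathbb E\,|\langle F,g-E_ug\rangle|\le C\sqrt{N/r} \tag{13}$$
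for every fixed 1-Lipschitz $g$ and every fixed unit vector $u$ supported outside $S$.

For a vector field $Y$, write $\delta(Y)=\beta^\top Y-\operatorname{div}Y$. Let $T_t$ be the Ornstein–Uhlenbeck semigroup along $u$, and put $\psi=\int_0^\infty\partial_uT_tg\,dt$. Then
$$g-E_ug=\delta(\psi u),\qquad |\psi|\le1,\qquad \|\nabla\psi\|\le2 .$$
The bound on $\psi$ follows from $\partial_uT_t=e^{-t}T_t\partial_u$. For the gradient bound, Mehler's formula shows that $\partial_uT_tg$ has Lipschitz constant at most $e^{-t}/\sqrt{1-e^{-2t}}$, whose integral is less than 2.

**Directions that the learner cannot see.** Let $B\in\mathbb R^{d\times N}$ have columns $\beta^{(i)}$. For $a,b\in\ker B^\top$, consider the linear vector field
$$X_{a,b}(\beta)=(b^\top\beta)\,\Pi^{-1}a-(a^\top\beta)\,\Pi^{-1}b .$$
It is divergence free, and it satisfies $B^\top\Pi X_{a,b}=0$ and $\beta^\top\Pi X_{a,b}=0$. Its flow therefore preserves both Lebesgue measure and $F$.

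Let $\varphi$ be the standard Gaussian density, and let $\omega$ be locally Lipschitz, with $\omega$ and $\nabla\omega$ of polynomial growth. The Lebesgue integral of $F$ against $\omega\varphi$ does not change when $\omega\varphi$ is composed with the flow. Differentiating at time zero gives
$$\langle F,\delta(\omega X_{a,b})\rangle=0. \tag{14}$$
We now approximate the constant field $u$ by a combination of these fields.

Let $B_S$ be $B$ with the rows outside $S$ set to zero, and let $\pi_*=\min_{j\in S}\pi_j$. Put
$$e=\pi_*^{-1}B_S(B_S^\top B_S)^{-1}B^\top\Pi u,\qquad a=\Pi u-\pi_*e .$$
Then $B^\top a=0$. Since $e$ is supported in $S$ and $\|\Pi u\|\le\pi_*$,
$$\|\Pi^{-1}a-u\|\le\|e\|,\qquad \|a\|\le\pi_*(1+\|e\|).$$
The vector $B^\top\Pi u\sim\mathcal N(0,\|\Pi u\|^2I_N)$ is independent of $B_S$. The formula for the mean of an inverse Wishart matrix gives
$$\mathbb E\|e\|^2\le\mathbb E\operatorname{tr}(B_S^\top B_S)^{-1}=\frac N{r-N-1}\le\frac{2N}r. \tag{15}$$

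Let $Q$ be the orthogonal projection onto the vectors of $\ker B^\top$ that are supported in $S$. Almost surely its rank is $n=r-N\ge r/2$, and $\|\Pi^{-1}Q\|_F\le\sqrt n/\pi_*$. Sum (14) over an orthonormal basis of vectors $b$ of its range, with $\omega=\psi\,b^\top\beta/n$. This gives $\langle F,\delta(\psi(u+Z))\rangle=0$, where
$$Z=(\Pi^{-1}a-u)+\Big(\frac{\|Q\beta\|^2}n-1\Big)\Pi^{-1}a-\frac{a^\top\beta}n\,\Pi^{-1}Q\beta .$$

The first term of $Z$ is constant and has norm at most $\|e\|$. The other two terms, and their Jacobians in Frobenius norm, have $L^2$ norm at most $C(1+\|e\|)/\sqrt n$.

Finally, use the identity $\delta(\psi Z)=\psi\,\delta(Z)-\nabla\psi^\top Z$ and the standard Gaussian inequality $\|\delta(Z)\|_{L^2}^2\le\|Z\|_{L^2}^2+\|\nabla Z\|_{L^2}^2$. Since $|F|\le1$,
$$|\langle F,g-E_ug\rangle|=|\langle F,\delta(\psi Z)\rangle|\le C\Big(\|e\|+\frac{1+\|e\|}{\sqrt n}\Big).$$
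Taking expectations and applying (15) proves (13). The theorem follows from (12). ∎

## F Proof of Theorem 2.4

**Part (a).** Let $r=\min\{d,\lceil(2C_0k/\varepsilon)^2N\rceil\}$. The competitor's shares are monotone in $j$. Its $r$ largest shares can therefore be indexed by $S=\{1,\dots,r\}$ or by $S=\{d-r+1,\dots,d\}$.

We have $R\ge\mathcal R_S-\varepsilon/2$. This follows from Theorem 2.3 if $r<d$, and it is trivial if $r=d$, since $\mathcal R_S$ is then the Bayes risk.

Every $j\in S$ has $\pi_j^{\rm har}\ge1/(2r\log(ed))$. So for $N'\ge CN\log(ed)$, the harmonic set $S(cN')$ contains $S$. Theorem 2.1(a) with accuracy $\varepsilon/2$ bounds the expected risk by $\mathcal R_S+\varepsilon/2\le R+\varepsilon$.

**Part (b).** Normalize $P$ so that $\operatorname{tr}(P\Sigma)=1$. Its shares are the eigenvalues of $\Lambda^{1/2}U^\top PU\Lambda^{1/2}$, and Theorem 2.1 applies in the corresponding eigenbasis.

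Let $m=\lceil\sqrt d\rceil$. For large $d$,
$$\sum_{m<l\le d^{3/4}}\frac1l\ge\frac{\log d}5,\qquad\text{while}\qquad \sum_{l>m}\pi_{(l)}\le\tau_m .$$
Hence some $n\in(m,d^{3/4}]$ satisfies $\pi_{(n)}\le5\tau_m/(n\log d)$.

Let $E$ be the span of the $n$ leading eigenvectors. The numbers $\rho_l^2=\|\operatorname{Proj}_Ee_l\|^2$ sum to $n$. So some $j\le\lceil2n/\varepsilon\rceil\le d$ has $\rho_j^2\le\varepsilon/2$. Take $y=\sin\beta_j$. By the Hermite expansion of $\sin$, the best predictor of $y$ from $\operatorname{Proj}_E\beta$ has risk at least
$$(1-\rho_j^2)\operatorname{Var}(y)\ge\operatorname{Var}(y)-\varepsilon/2 .$$

Let $C'$ be the constant of Theorem 2.1(b) for $K=2$ and accuracy $\varepsilon/2$. Suppose $N\le cn\log d$ with $c<1/(5C')$. Then $N\le m^2$ for large $d$, and $(C'N/\tau_m)\,\pi_{(n)}<1$. Thus all eigenvectors indexed by $S(C'N/\tau_m)$ lie in $E$. Theorem 2.1(b) gives the asserted lower bound.

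Finally, take $p=1/j-1$. The shares of $\Sigma^p$ are proportional to $e^{-l/j}$, and $\sum_{l\ge1}e^{-l/j}\le j$. So the share of component $j$ is at least $1/(ej)$. Since $j\le\lceil2n/\varepsilon\rceil$, Theorem 2.1(a) gives expected risk at most $\varepsilon$ once $N\ge Cn$. ∎
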